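# Sparse Invariant Feature Selection in Polynomial Time under Arbitrary Covariance Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (IRM) selects features by minimizing an invariance-penalized risk under an $L_0$ constraint. Du and Banerjee (2025) show that $\mathrm{poly}(d_{\rm inv})\log d$ samples suffice for this method to find $d_{\rm inv}$ invariant features among $d$. Their guarantee requires a search over all small subsets, and their error bound for an efficient substitute does not vanish with the sample size. We prove that the search is unnecessary, even in a much larger model. The invariant features and the noise in the other features may have arbitrary well-conditioned covariances that change across environments. Whenever the population sparse IRM objective identifies the invariant set, an algorithm running in time quadratic in $d$ recovers that set exactly. For coefficients of equal size and a fixed margin and penalty weight, it needs $O(d_{\rm inv}^2\log d)$ samples. Under the planted clique conjecture, the joint dependence on sparsity and penalty weight is optimal up to logarithms. In the original model, we also determine the minimax sample size up to constants and attain it in nearly linear time.

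## 1 INTRODUCTION

A predictor trained on many features may rely on effects of the label in place of its causes, and then fail when those effects change. Invariant Causal Prediction (Peters et al., 2016) and IRM (Arjovsky et al., 2020) guard against this by comparing training environments. In high dimensions, Zhou et al. (2022) proposed combining IRM with sparsity. Du and Banerjee (2025, Theorem 1) proved that $L_0$-constrained IRM selects the invariant features from $\mathrm{poly}(d_{\rm inv})\log(|\mathcal E|d/\delta)$ samples per environment, with probability $1-\delta$.

This leaves two difficulties. The first is computation. The theorem concerns a global minimum over at least $\binom d{d_{\rm inv}}$ subsets. Their Theorem 3, for iterative hard thresholding, has an additive error $\sigma_{\rm inv}/\kappa_s$ and does not give exact selection. The second is the model, in which environments differ only in the noise scales of individual spurious features. IRM is also meant for settings where the causes shift and the nuisance features are correlated. Yet for unrestricted linear models, finding an invariant set is NP-hard (Gu et al., 2025).

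We address both difficulties. After the label is regressed out, the features split into blocks, and the invariant set is a union of blocks. Each block can be tested separately, although regressing the label on a single block need not give an invariant predictor. The remaining choice is a knapsack problem with small integer weights. Our contributions are as follows.

**Exact Selection in Polynomial Time.** Theorem 1 recovers the invariant set under arbitrary well-conditioned covariance shifts. Its only identification assumption is that sparse IRM succeeds in the population.

**Computational Optimality.** Theorem 2 gives a planted clique lower bound that matches Theorem 1 up to two logarithmic factors on a family of Gaussian instances.

**Minimax Sample Size.** For the original model, Theorem 3 replaces the unspecified polynomial by the optimal rate. Sparsity then affects only the total sample size, and logarithmically many samples per environment can suffice.

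## 2 RELATED WORK

**Invariant Risk Minimization** Fan et al. (2024) prove selection consistency for an invariance-penalized least squares estimator. Their model is more general than ours, but their guarantee is for a global minimizer found by exhaustive search. Zhang et al. (2026) use mixed-integer programming. Feng et al. (2026) give a proximal algorithm whose global convergence is conditional.

Efficient methods are known under additive interventions (Rothenhäusler et al., 2019; Wang et al., 2024). Gu et al. (2025) enumerate subsets up to a chosen size and need further structure when that size is small. We know of no earlier polynomial-time guarantee for our model under population identification alone.

**Domain Generalization** Wang et al. (2022) recover invariant subspaces from moments conditional on the label. They use stability of those moments for the invariant features, which fails when the causes shift. We use stability of the label's row of a precision matrix. Comparing precision matrices across environments goes back at least to Wang et al. (2018).

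**Sparse Representation** Splitting a problem into the components of a thresholded covariance matrix is an idea of Witten et al. (2011) and Mazumder and Hastie (2012). The regression step in Theorem 3 uses firm shrinkage (Gao and Bruce, 1997) with decreasing thresholds. Its oracle property is of a known type (Zhang, 2010; Wang et al., 2014), and we prove it for completeness.

**Computational Limits** Zhou et al. (2026) derive hardness of invariant learning from a black-box sparse recovery hypothesis. We start from planted clique, as Berthet and Rigollet (2013) did for sparse PCA. We use Gaussianization devices from Ma and Wu (2015) and Brennan et al. (2018). Our reduction passes through a negatively spiked covariance, whose hardness was studied by Brennan and Bresler (2020). The purpose here is to embed it in an instance where IRM identifies the invariant set.

## 3 PROBLEM SETTING

### 3.1 IRM SETTING

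There are $m=|\mathcal E|$ environments. Each independently supplies $n$ i.i.d. samples $(x,y)\in\mathbb R^d\times\mathbb R$, and $N=mn$. Let $\mathrm{Sp}(T)$ be the set of vectors supported in $T\subseteq[d]$, and write

$$\mathcal R^e(v)=\mathbb E^e(y-v^\top x)^2,\qquad \mathcal R^e_T=\min_{v\in \mathrm{Sp}(T)}\mathcal R^e(v).$$

For a penalty weight $\rho\ge0$, the population IRM loss of a subset is

$$\mathcal L(T)=\min_{v\in\mathrm{Sp}(T)}\frac1m\sum_e\Big[\mathcal R^e(v)+\rho\big(\mathcal R^e(v)-\mathcal R^e_T\big)\Big].\tag{1}$$

This is the minimax loss of Du and Banerjee (2025), divided by $m$. Unmarked norms are Euclidean or operator norms.

### 3.2 DATA GENERATION

Let $S=S_{\rm inv}$ be the unknown invariant set, of size $d_{\rm inv}$. In environment $e$,

$$y=\gamma^\top x_S+\epsilon_{\rm inv},\qquad x_j=\zeta_jy+\eta_j\quad(j\notin S).\tag{2}$$

The three terms $x_S$, $\epsilon_{\rm inv}$ and $\eta$ are centered and mutually uncorrelated, with covariances $\Sigma^e$, $\sigma^2$ and $\Omega^e$. A feature outside $S$ is *spurious* if $\zeta_j\ne0$ and *random* otherwise. The model of Du and Banerjee has constant $\Sigma^e$ and independent noise coordinates. We require neither.

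The learner knows a sparsity budget $s\ge d_{\rm inv}$. Fix constants $\kappa,K\ge4$.

**Assumption 1** (Regularity). We have $\|\gamma\|\le1$ and $\min_{j\in S}|\gamma_j|\ge\gamma_0$, where $0<\gamma_0\le s^{-1/2}$. The interval $[1/\kappa,\kappa]$ contains $\sigma^2$, the spectrum of each $\Sigma^e$, and the spectrum of each principal submatrix of $\Omega^e$ of order at most $s$. In every environment, $y$, each $x_j$ with $j\in S$, and each $\eta_j$ have sub-Gaussian norm at most $K$.

Throughout, $\delta\in(0,1/4]$, and the constants $c,C>0$ depend only on $\kappa$ and $K$.

### 3.3 SELECTING INVARIANT FEATURES

The optimal invariant predictor is $\beta^*=(\gamma,0)$, and $\mathcal L(S)=\sigma^2$.

**Assumption 2** (Population margin). For some $\rho\ge0$ and $\tau\in(0,1]$,

$$\mathcal L(T)-\mathcal L(S)\ge\tau\|\gamma_{S\setminus T}\|^2\qquad\text{for all }|T|\le s.\tag{3}$$

**Remark 1.** For $s=d_{\rm inv}$, Equation (3) holds with some $\tau>0$ exactly when $S$ is the unique minimizer of $\mathcal L$ among sets of size at most $d_{\rm inv}$. This is the population version of the conclusion of Du and Banerjee's Theorem 1. □

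One way to obtain the margin is for every spurious feature $j$ to satisfy, for some $\Delta\in(0,1]$,

$$\frac1m\sum_e(\Omega^e_{jj}-\bar\Omega_{jj})^2\ge\Delta^2,\qquad \bar\Omega=\frac1m\sum_e\Omega^e.\tag{4}$$

**Proposition 1.** *Suppose Assumption 1 and Equation (4) hold, each $\Omega^e$ is diagonal, and $\|\zeta_T\|\le\kappa$ for all $T\subseteq S^c$ with $|T|\le s$. Suppose also that $\mathbb E^e[xy]$ and $\mathbb E^e[y^2]$ do not depend on $e$, as happens when $\Sigma^e$ is constant. Then Assumption 2 holds with $\tau=1/(4\kappa)$ for every $\rho\ge C/\Delta^2$.*

The proof is in Appendix B.

### 3.4 OPTIMIZATION

In each environment, regress every feature on $y$ without an intercept. Let $\hat u^e$ be the vector of slopes and $\hat C^e$ the empirical second-moment matrix of the residuals. With constants $C_0,C_1,c_2$ chosen in Appendix A, set

$$\varepsilon=C_0\sqrt{\log(md/\delta)/n},\qquad\lambda=c_2\tau\gamma_0^2.$$

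**Algorithm 1** Sparse IRM by Block Selection

1. Join distinct features $j,l$ if $\max_e|\hat C^e_{jl}|>\varepsilon$. Call the connected components *blocks*.
2. Call a block *forced* if it contains some $j$ with $\max_e|\hat u^e_j-\hat u^1_j|>2\varepsilon$.
3. For each block $B$ with $|B|\le s$ and $\hat C_B^1$ invertible, compute
$$\hat w_B=(\hat C^1_B)^{-1}\hat u^1_B,\qquad p(B)=\langle\hat u^1_B,\hat w_B\rangle.$$
Call $B$ *admissible* if $\max_e\|\hat C^e_B\hat w_B-\hat u^e_B\|\le C_1\varepsilon\sqrt{s|B|}$.
4. Extend $p$ additively to unions of blocks. Consider the unions $T$ of admissible blocks that contain every forced block and have $|T|\le s$. Return one maximizing $p(T)-\lambda|T|$, or $\emptyset$ if there is none.

Step 4 is a knapsack problem with integer capacity at most $s$, so dynamic programming solves it in $O(ds)$ operations. The algorithm uses neither $\rho$ nor the exact value of $d_{\rm inv}$.

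## 4 EFFICIENT SPARSE IRM

### 4.1 THEORETICAL RESULTS

**Theorem 1** (Exact selection in polynomial time). *In model (2), suppose Assumptions 1 and 2 hold and*

$$n\ge C\Big(\frac1{\tau^2}+\frac\rho\tau\Big)\frac{s}{\gamma_0^2}\log\frac{md}\delta.\tag{5}$$

*Then Algorithm 1 returns $S_{\rm inv}$ with probability at least $1-\delta$. It uses $O(Nd^2)$ arithmetic operations.*

**Remark 2.** On this event, least squares on the selected features equals the oracle estimator that knows $S_{\rm inv}$, so there is no error floor. The theorem needs no lower bound on nonzero correlations between features, no sparsity of their covariance, and no bound on $\zeta$. □

For $\gamma_0\asymp s^{-1/2}$ and constant $\tau$, the bound is $(1+\rho)s^2\log(md/\delta)$. To show that this is nearly optimal, we use the *planted clique conjecture* in the following form. For each $b>2$, no randomized polynomial-time algorithm finds a uniformly planted $s$-clique in $G(\lceil s^b\rceil,1/2)$ with probability at least $1/2$ for all large $s$. As is usual in such reductions, we allow real arithmetic and Gaussian sampling.

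**Theorem 2** (Computational lower bound). *Assume this conjecture and fix $a>0$. Let*

$$m=2,\quad d_{\rm inv}=s,\quad d=\lceil s^{2+a/2}\rceil,\quad\rho=s^a,\quad\tau=\frac1{4\kappa},\quad\gamma_0=\frac1{2\sqrt s}.$$

*Given $n=\lfloor c\rho s^2/\log d\rfloor$ samples per environment, no polynomial-time algorithm recovers $S_{\rm inv}$ with probability at least $3/4$, for all large $s$, on every Gaussian instance satisfying Assumptions 1 and 2.*

Since $a$ can be arbitrarily small, this also excludes every polynomial-time guarantee of the form $\mathrm{poly}(\rho)\,s^{b}\,\mathrm{polylog}(d)$ with $b<2$.

### 4.2 PROOF SKETCHES

Complete proofs are in Appendices A and C.

For Theorem 1, let $u^e$ and $C^e$ be the population slopes and residual covariance. The matrix $C^e$ vanishes between $S$ and $S^c$, so $S$ is a union of blocks. Moreover, $(C_S^e)^{-1}u_S^e=\gamma/\sigma^2$ in every environment. This identity holds approximately on each block, because the entries between blocks are small. Hence $S$ is feasible in Step 4.

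Suppose another feasible set scores at least as well. We assemble its block vectors into one predictor and show that this predictor violates Equation (3). The errors are controlled by the symmetric difference of the two sets, which keeps the sample size quadratic in $s$.

For Theorem 2, we lower the residual variance along the clique direction in one environment. We then rescale all residuals to restore that variance. The clique becomes invariant, while every other feature acquires a change in noise scale.

### 4.3 EFFICIENT ALGORITHMS

When the causes do not shift, a faster method is statistically optimal. By the *original model* we mean Equation (2) under Assumption 1 and Equation (4), with the following further conditions:

- We have $\eta_j=\alpha^e_j\epsilon_j$, where $\alpha_j^e$ is constant in $e$ for random features.
- The vector $x_S$, the noise $\epsilon_{\rm inv}$ and all $\epsilon_j$ are independent, with laws that do not depend on $e$.
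- The noise $\epsilon_{\rm inv}$ and all unit linear forms in $x_S$ have sub-Gaussian norm at most $K$, and $\|\zeta\|_\infty\le\kappa$.

Put $\omega=1/(8\kappa^2)$ and $t_*=\omega\gamma_0/4$. Define, coordinatewise,

$$\phi_t(z)=\mathrm{sign}(z)\min\{|z|,(1+\omega)(|z|-t)_+\}.$$

**Algorithm 2** Screening with Iterative Thresholding

1. Split each environment into three equal parts, discarding at most two samples.
2. For each feature, use the first two parts to form two vectors in $\mathbb R^m$ of empirical second moments. Center both across environments. Delete the feature if their inner product exceeds $m\Delta^2/2$.
3. Pool the third parts into $(X,Y)$, with $N'$ rows and only the retained features. Starting from $v^0=0$ and $t_0=2$, run $\lceil C\log(2/\gamma_0)\rceil$ steps of
$$v^{i+1}=\phi_{t_i}\Big(v^i+\frac{X^\top(Y-Xv^i)}{2\kappa N'}\Big),\qquad t_{i+1}=\max\{(1-\omega/2)t_i,t_*\}.$$
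4. Return the coordinates whose final magnitude exceeds $\gamma_0/2$.

**Theorem 3** (Minimax sample size in the original model). *Let $L=\log(d/\delta)$ and*

$$N^*=\frac L{\gamma_0^2}+\frac{L+\sqrt{mL}}{\Delta^2}.$$

*(a) If $N\ge CN^*$ and $n\ge C\log(md/\delta)$, Algorithm 2 returns $S_{\rm inv}$ with probability at least $1-\delta$. It uses $O(Nd\log(2/\gamma_0))$ operations.*

*(b) Let $m\ge2$, $2\le s\le d/2$, $\gamma_0^2\le1/(5s)$ and $\Delta\le1/12$. Any estimator with error probability at most $\delta$ throughout the original model needs $N\ge cN^*$. This holds even for Gaussian data with $d_{\rm inv}=s$ known.*

The proof is in Appendix D. For coefficients of equal size, the first term of $N^*$ is $d_{\rm inv}\log(d/\delta)$, and it is shared among all environments.

## 5 CONCLUSIONS

When non-invariant features depend on the causes only through the label, population success of sparse IRM implies exact selection in polynomial time, even as the feature covariances shift. In the original model, the minimax sample size is attained in nearly linear time. Like Du and Banerjee (2025), we keep $\zeta$ and $\sigma^2$ fixed across environments, and our proof uses both restrictions. We have not shown that the dependence on $\tau$ in Equation (5) is optimal.

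## A PROOF OF THEOREM 1

### A.1 POPULATION IDENTITIES

Define $V_e=\mathbb E^ey^2$, $u^e=\mathbb E^e[xy]/V_e$, $r=x-u^ey$ and $C^e=\mathbb E^e[rr^\top]$. Put $g=\gamma/\sigma^2$, so that $\|g\|\le\kappa$. Since $r$ is uncorrelated with $y$,

$$\mathcal R^e(v)=V_e(1-\langle u^e,v\rangle)^2+v^\top C^ev.\tag{6}$$

**Lemma 1.** *We have $u^e_{S^c}=\zeta$, $C^e_{S^c}=\Omega^e$, $C^e_{S,S^c}=0$, and*

$$C^e_Sg=u^e_S,\qquad V_e^{-1}+\langle u^e_S,g\rangle=\sigma^{-2}.\tag{7}$$

*For $|T|\le s$, the spectrum of $C_T^e$ lies in $[1/(2\kappa),\kappa]$.*

*Proof.* The first three claims hold because $\eta$ is uncorrelated with $(x_S,y)$. Next,

$$V_e=\gamma^\top\Sigma^e\gamma+\sigma^2,\qquad u_S^e=\Sigma^e\gamma/V_e,$$

$$C_S^e=\Sigma^e-\frac{\Sigma^e\gamma\gamma^\top\Sigma^e}{V_e}=\big((\Sigma^e)^{-1}+\gamma\gamma^\top/\sigma^2\big)^{-1}.$$

Substitution gives Equation (7). The last expression and the block-diagonal form of $C^e$ give the spectral bound. □

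The next lemma turns an approximate solution of Equation (7), on any support, into a bound on the IRM loss.

**Lemma 2.** *Let $|T|\le s$, $w\in\mathrm{Sp}(T)$ and $P>0$. Define*

$$a_e=(C^ew-u^e)_T,\qquad b_e=P-V_e^{-1}-\langle u^e,w\rangle.$$

*Then*

$$\mathcal L(T)\le\frac1P+\frac C{P^2}\max_e\Big\{|b_e|+|\langle w_T,a_e\rangle|+(1+\rho)(\|a_e\|^2+b_e^2)\Big\}.$$

*Proof.* Take $v=w/P$. Then $1-\langle u^e,v\rangle=(V_e^{-1}+b_e)/P$, and Equation (6) gives

$$\mathcal R^e(v)=\frac1P+\frac{b_e+\langle w_T,a_e\rangle+V_eb_e^2}{P^2}.$$

On $T$, half the gradient at $v$ is $(a_e-V_eb_eu^e_T)/P$. Half the Hessian is $M=C_T^e+V_eu_T^e(u_T^e)^\top$. We have $M^{-1}\preceq2\kappa I$ and $V_e(u_T^e)^\top M^{-1}u_T^e\le1$. Therefore

$$\mathcal R^e(v)-\mathcal R^e_T=\frac{\|M^{-1/2}(a_e-V_eb_eu_T^e)\|^2}{P^2}\le\frac{4\kappa\|a_e\|^2+2V_eb_e^2}{P^2}.$$

Insert these bounds into Equation (1) and use $V_e\le2\kappa$. □

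### A.2 THE INVARIANT SET IS FEASIBLE

Writing $\hat{\mathbb E}$ for the sample mean in environment $e$,

$$\hat u^e-u^e=\frac{\hat{\mathbb E}[ry]}{\hat{\mathbb E}y^2},\qquad \hat C^e=\hat{\mathbb E}[rr^\top]-\frac{\hat{\mathbb E}[ry]\,\hat{\mathbb E}[ry]^\top}{\hat{\mathbb E}y^2}.$$

Each $r_j$ has bounded sub-Gaussian norm, and $V_e\ge1/\kappa$. Apply Bernstein's inequality to the products $r_jr_l$, $r_jy$ and $y^2$, and take a union bound. For a suitable $C_0$, with probability at least $1-\delta$,

$$|\hat u_j^e-u_j^e|\le\varepsilon,\qquad|\hat C^e_{jl}-C^e_{jl}|\le\varepsilon\qquad\text{for all }e,j,l.\tag{8}$$

The rest of the proof is deterministic on this event.

Let $c_2,\nu\in(0,1)$ be small constants, fixed at the end. The constants $C$ below do not depend on them. Taking the constant in Equation (5) large enough gives

$$(\tau^{-1}+\rho)s\varepsilon^2\le\nu\lambda,\qquad\text{and hence}\qquad s\varepsilon\le\sqrt\nu\,\tau.\tag{9}$$

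The second inequality uses $s\gamma_0^2\le1$. Equations (8) and (9) and Lemma 1 imply:

- No edge joins $S$ to $S^c$, and every forced block lies in $S$.
- If $j,l$ lie in different blocks, then $|C^e_{jl}|\le2\varepsilon$ for all $e$.
- If $|B|\le s$, the spectrum of $\hat C_B^e$ lies in $[1/(4\kappa),2\kappa]$.

For a block $B\subseteq S$, Equation (7) gives $C_B^eg_B-u_B^e=-C^e_{B,S\setminus B}\,g_{S\setminus B}$. Thus

$$\|\hat C^e_Bg_B-\hat u^e_B\|_\infty\le2\varepsilon\|g\|_1+\varepsilon\le3\kappa\varepsilon\sqrt s.$$

The case $e=1$ yields

$$\|\hat w_B-g_B\|\le12\kappa^2\varepsilon\sqrt{s|B|}.\tag{10}$$

By the last two displays, $B$ is admissible with $C_1=27\kappa^3$. So $S$ is feasible in Step 4.

### A.3 THE INVARIANT SET IS THE UNIQUE OPTIMUM

Suppose a feasible $T\ne S$ scores at least as well as $S$. The sets $A=S\setminus T$, $J=S\cap T$ and $F=T\setminus S$ are unions of blocks. Define $w\in\mathrm{Sp}(T)$ by $w_J=g_J$ and $w_B=\hat w_B$ for blocks $B\subseteq F$. Set

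$$h=|A|+|F|,\qquad q=\varepsilon\sqrt{sh},\qquad\mu=\|g_A\|,\qquad z=\|w_F\|,$$

$$G=p(F)-p(A)+2\lambda|A|,\qquad P=\sigma^{-2}+p(F)-p(A).$$

*Sizes of these quantities.* Comparing the two scores gives $G\ge\lambda h>0$. Since $h\le2s$, Equation (9) gives

$$(\tau^{-1}+\rho)q^2\le\nu G,\qquad q\le\sqrt{2\nu}\,\tau.\tag{11}$$

We have $p(B)=\hat w_B^\top\hat C_B^1\hat w_B$. Hence $p(F)\ge z^2/(4\kappa)$, and Equation (10) gives $p(A)\le C(\mu^2+q^2)$. Also,

$$\lambda|A|\le c_2\tau\|\gamma_A\|^2\le c_2.$$

For $c_2\le1/(4\kappa)$, it follows that

$$z^2\le C(G+\mu^2),\qquad P\ge\frac1{2\kappa}+G,\qquad1+z^2\le CP.\tag{12}$$

*The residual $a_e$.* On $J$, it equals $-C^e_{J,A}g_A$. Its norm there is at most $2\varepsilon\sqrt{|J||A|}\,\mu\le2q\mu$.

On $F$, the matrix $C_F^e$ differs entrywise by at most $2\varepsilon$ from the block-diagonal matrix with blocks $\hat C^e_B$. The difference has norm at most $2\varepsilon|F|\le2q$. Admissibility then gives $\|(a_e)_F\|\le(C_1+1)q+2qz$. Consequently,

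$$\|a_e\|\le Cq(1+z),\qquad|\langle w_T,a_e\rangle|\le Cq(\mu+z+z^2).\tag{13}$$

*The residual $b_e$.* By Equation (7),

$$b_e=\big[p(F)-\langle\zeta_F,w_F\rangle\big]-\big[p(A)-\langle u_A^e,g_A\rangle\big].$$

The first bracket has magnitude at most $qz$. No block in $A$ is forced, so $\|\hat u_A^1-u_A^e\|_\infty\le3\varepsilon$. Moreover, $\|\hat w_A-g_A\|\le Cq$ and $\|\hat u_A^1\|\le2\kappa\|\hat w_A\|\le C(\mu+q)$. The second bracket therefore has magnitude at most $Cq(\mu+q)$, and

$$|b_e|\le Cq(\mu+z+q).\tag{14}$$

*The contradiction.* By Equations (11) and (12),

$$q(\mu+z+q)\le C\sqrt{\nu\tau G}\,(\sqrt G+\mu)\le C\sqrt\nu\,(G+\tau\mu^2),$$

$$qz^2\le C\sqrt\nu\,\tau(G+\mu^2)\le C\sqrt\nu\,(G+\tau\mu^2).$$

Since $\mu$ and $q$ are bounded, Equations (13) and (14) also give

$$(1+\rho)(\|a_e\|^2+b_e^2)\le C(1+\rho)q^2(1+z^2)\le C\nu GP.$$

Now apply Lemma 2, using $P\ge1/(2\kappa)$ and $P^{-1}-\sigma^2=\sigma^2(2\lambda|A|-G)/P$. We obtain

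$$\mathcal L(T)-\mathcal L(S)\le\frac{-\sigma^2G+2\sigma^2\lambda|A|+C\sqrt\nu\,(G+\tau\mu^2)}P.$$

For small $\nu$, the total coefficient of $G$ is strictly negative. Since $G>0$ and $\mu\le\kappa\|\gamma_A\|$,

$$\mathcal L(T)-\mathcal L(S)<C(c_2+\sqrt\nu)\,\tau\|\gamma_A\|^2.$$

Choose $c_2$ and $\nu$ so that $C(c_2+\sqrt\nu)\le1$. This contradicts Equation (3), including when $A$ is empty. Hence the algorithm returns $S$.

Forming the residual matrices costs $O(Nd^2)$ operations. The remaining steps cost $O(md^2+ds^2)$, which is no larger because $n\ge s^2$. □

## B PROOF OF PROPOSITION 1

Fix $|T|\le s$ and $v\in\mathrm{Sp}(T)$. Let $F$ be the set of spurious features in $T$, and define

$$t=\langle\zeta_F,v_F\rangle,\qquad\xi=(1-t)\gamma-v_S,\qquad\mathcal J=\frac1m\sum_e(\mathcal R^e(v)-\mathcal R_T^e).$$

The prediction residual is $\xi^\top x_S+(1-t)\epsilon_{\rm inv}-v_{S^c}^\top\eta$. Therefore

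$$\mathcal R^e(v)-\sigma^2\ge\|\xi\|^2/\kappa-2\sigma^2|t|.\tag{15}$$

By hypothesis, the quantity

$$f=\mathbb E^e[y(y-v^\top x)]=(1-t)\sigma^2+\gamma^\top\Sigma^e\xi$$

does not depend on $e$. For $j\in F$, we have $\frac12\partial_j\mathcal R^e(v)=\Omega^e_{jj}v_j-f\zeta_j$. The Hessian on $T$ has bounded norm by the assumption on $\zeta$. Thus

$$\mathcal J\ge\frac cm\sum_e\|\Omega_F^ev_F-f\zeta_F\|^2\ge c\big(\Delta^2\|v_F\|^2+\|\bar\Omega_Fv_F-f\zeta_F\|^2\big).$$

It follows that $\|v_F\|^2+f^2\|\zeta_F\|^2\le C\mathcal J/\Delta^2$, and so $t^2+|ft|\le C\mathcal J/\Delta^2$. The formula for $f$ now gives

$$\sigma^2|t|\le|ft|+\kappa t^2+\kappa|t|\|\xi\|\le C\mathcal J/\Delta^2+\|\xi\|^2/(4\kappa).$$

On $S\setminus T$ we have $\gamma=\xi+t\gamma$, so $\|\gamma_{S\setminus T}\|^2\le2\|\xi\|^2+2t^2$. Substituting into Equation (15),

$$\mathcal R^e(v)-\sigma^2\ge\|\gamma_{S\setminus T}\|^2/(4\kappa)-C\mathcal J/\Delta^2.$$

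Average over $e$, add $\rho\mathcal J$, and minimize over $v$. □

## C PROOF OF THEOREM 2

Take a graph on $[d]$ with planted clique $S$. Let $H_{jl}=1$ for distinct $j,l\in S$, and let all other entries of $H$ be zero.

*Gaussian entries.* Let $f_0,f_1$ be the densities of $N(0,1)$ and $N(\sqrt2\mu,1)$, with $\mu=c'/\sqrt{\log d}$. For a small absolute constant $c'$, a Gaussian tail bound gives $\int(f_1-2f_0)_+\le d^{-3}$.

For each edge, draw $W_{jl}$ from $f_1$. For each non-edge, draw it from the density proportional to $(2f_0-f_1)_+$. Rejection sampling from $f_0$ does this with acceptance probability at least $1/2$. For a pair not contained in the clique, the resulting law is within $d^{-3}$ of $f_0$ in total variation.

For $j<l$, draw a fresh standard normal $Z_{jl}$ and put

$$A_{jl}=(W_{jl}+Z_{jl})/\sqrt2,\qquad A_{lj}=(W_{jl}-Z_{jl})/\sqrt2.$$

Fill the diagonal with fresh standard normals. Up to total variation $1/d$, we have $A=\mu H+G$, where $G$ has i.i.d. standard normal entries.

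*Residuals.* Set $\theta=C'/\sqrt\rho$ for a large constant $C'$, and put $t=\theta/(s-1)$ and $\Lambda=\mu/t$. Then $\Lambda^2\asymp\rho s^2/\log d$. If the constant $c$ in the theorem is small and $s$ is large, then $\theta\le1/2$ and $\Lambda\ge\sqrt n+2\sqrt d$.

Draw independent standard Gaussian $n\times d$ matrices $X$ and $G'$. With probability at least $1-e^{-d/2}$, we have $\|X\|\le\Lambda$. On this event, form

$$X'=\Lambda^{-1}\big(XA+(\Lambda^2I-XX^\top)^{1/2}G'\big).$$

Given $X$, the matrix $X'-tXH$ has i.i.d. standard normal entries. Let $\ell=((1-\theta)^2+1)/2$. Up to total variation $o(1)$, the rows of $(X-X')/\sqrt{2\ell}$ are therefore i.i.d. centered Gaussians with covariance

$$C^1=\frac{(I-tH)^2+I}{2\ell}.$$

*The two environments.* Use these rows as the residuals $r$ in environment 1. In environment 2, use fresh Gaussian residuals with covariance $C^2=I$. In both, draw an independent $y\sim N(0,1)$ and set $x=uy+r$, where $u=s^{-1/2}\mathbf 1$.

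Since $H\mathbf 1_S=(s-1)\mathbf 1_S$, we have $C_S^eu_S=u_S$ in both environments. Gaussian conditioning gives

$$y\mid x_S\sim N(u_S^\top x_S/2,\;1/2).$$

Thus Equation (2) holds with $\gamma=u_S/2$ and $\sigma^2=1/2$.

We have $5/8\le\ell\le1-3\theta/4$. The spectrum of $\Sigma^e=C_S^e+u_Su_S^\top$ lies in $[1,3]$. Outside $S$, the noises are independent, with variances $1/\ell$ and $1$ in the two environments. So Assumption 1 holds, and Equation (4) holds with $\Delta=3\theta/8$. Proposition 1 gives Assumption 2 once $C'$ is large.

An algorithm as in the theorem would now find the clique in polynomial time with probability $3/4-o(1)$, contradicting the conjecture. □

## D PROOF OF THEOREM 3

### D.1 SCREENING

Fix a feature. Let $\mu\in\mathbb R^m$ be its vector of second moments, and let $\mu+\xi$ and $\mu+\xi'$ be the two estimates. Let $\Pi$ be the centering projection. Then $\Pi\mu=0$ for invariant and random features, while $\|\Pi\mu\|^2\ge m\Delta^2$ for spurious features. Each bound below can be made to fail with probability at most $\delta/(10d)$.

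Bernstein's inequality gives $\Pr(|\xi_e|>t)\le2e^{-cnt^2}$ for $t\le1$. Hence $\max_e|\xi_e|\le1$. The variables $n\xi_e^2\mathbf 1\{|\xi_e|\le1\}$ are independent with bounded sub-exponential norms, so $\|\xi\|^2\le C(m+L)/n$.

Since $n\ge L$, Bernstein's inequality also gives $|\langle a,\xi\rangle|\le C\|a\|\sqrt{L/n}$ for any fixed $a$. Apply this with $a=\Pi\mu$. Then condition on $\xi$ and apply it to $\xi'$ with $a=\Pi(\mu+\xi)$. The screening statistic differs from $\|\Pi\mu\|^2$ by at most

$$C\|\Pi\mu\|\sqrt{\frac Ln}+\frac{C\sqrt{(m+L)L}}n\le\frac{\|\Pi\mu\|^2}4+\frac{C(L+\sqrt{mL})}n.$$

The last term is below $m\Delta^2/4$. With probability at least $1-\delta/2$, exactly the spurious features are deleted.

### D.2 THRESHOLDING

Condition on successful screening. The rows of $X$ are then i.i.d. sub-Gaussian, with covariance spectrum in $[1/\kappa,\kappa]$, and are independent of the label noise. Let $\beta^\circ$ be least squares on $S$, and put

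$$R=\frac2\omega,\qquad M=I-\frac{X^\top X}{2\kappa N'},\qquad f=\frac{X^\top(Y-X\beta^\circ)}{2\kappa N'}.$$

Note that $f_S=0$. With probability at least $1-\delta/2$, both of the following hold:

1. We have $\|M_U\|\le1-2\omega$ whenever $|U|\le(8R^2+2)s$.
2. We have $\|\beta^\circ-\beta^*\|_\infty\le\gamma_0/4$ and $\|f\|_\infty\le t_*/2$.

For the first, a fixed $r$-dimensional sample covariance is within $1/(2\kappa)$ of its mean with probability $1-2e^{-b}$ when $N'\ge C(r+b)$ (Vershynin, 2018, Section 4.7). Take a union bound over $U$, using $N'\ge CsL$. For the second, condition on $X$. Each coordinate is then a linear form in the label noise with sub-Gaussian norm at most $C/\sqrt N$, and $N\ge CL/\gamma_0^2$.

The map $\phi_t$ is $(1+\omega)$-Lipschitz and satisfies $|\phi_t(z)-z|\le t$. It vanishes for $|z|\le t$ and equals $z$ for $|z|\ge(1+\omega)t/\omega$. The iteration reads

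$$v^{i+1}=\phi_{t_i}\big(\beta^\circ+f+M(v^i-\beta^\circ)\big).$$

We show by induction that

$$\|v^i-\beta^\circ\|\le R\sqrt s\,t_i,\qquad|\mathrm{supp}(v^i)\setminus S|\le4R^2s.$$

Both claims hold at $i=0$. If $j\notin S$ and $v_j^{i+1}\ne0$, then $|[M(v^i-\beta^\circ)]_j|>t_i/2$. Having $\lfloor4R^2s\rfloor+1$ such coordinates would contradict property 1, applied to their union with $S\cup\mathrm{supp}(v^i)$. This proves the support bound.

Now apply property 1 on $S\cup\mathrm{supp}(v^i)\cup\mathrm{supp}(v^{i+1})$. It gives

$$\|v^{i+1}-\beta^\circ\|\le(1-\omega)\|v^i-\beta^\circ\|+\|\phi_{t_i}(\beta^\circ+f)-\beta^\circ\|.$$

The last term is at most $\sqrt s\,t_i$. The right side is thus at most $(1-\omega/2)R\sqrt s\,t_i$, which completes the induction.

Once $t_i=t_*$, the last term vanishes, because $|\beta_j^\circ|\ge3\gamma_0/4$ on $S$. After $O(\log(2/\gamma_0))$ steps in total, the distance to $\beta^\circ$ is below $\gamma_0/8$, and Step 4 returns $S$. Each iteration costs $O(Nd)$ operations. This proves (a). □

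### D.3 LOWER BOUND

Suppose $P_s,\dots,P_d$ are laws of the whole sample, where $P_j$ is a mixture of instances with invariant set $S_j=[s-1]\cup\{j\}$. For an estimator $\hat S$ with error at most $\delta$, some $j>s$ has $P_s(\hat S=S_j)\le\delta/(d-s)$. Also $P_j(\hat S=S_j)\ge1-\delta$. Data processing gives

$$\mathrm{KL}(P_j\|P_s)\ge(1-\delta)\log\frac{d-s}\delta-\log2\ge cL.\tag{16}$$

*The coefficient term.* Take $x\sim N(0,I_d)$ and $y=\gamma_0\sum_{l\in S_j}x_l+N(0,1)$. The divergence equals $N\gamma_0^2$, so $N\ge cL/\gamma_0^2$.

*The heterogeneity terms.* We use a random-sign mixture in the style of Ingster and Suslina (2003). Let $x_1,\dots,x_{s-1}$ be independent standard normals, and set

$$y=\frac{\sum_{l<s}x_l}{\sqrt{2(s-1)}}+N(0,\tfrac12),\qquad x_l=\frac{y+\xi_l}{\sqrt2}\quad(l\ge s),$$

with independent centered Gaussian noises $\xi_l$. Group the environments into $\lfloor m/2\rfloor$ pairs and put $\theta=3\Delta\le1/4$.

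Under $P_j$, the noise $\xi_j$ has variance 1 everywhere. Every other $\xi_l$ has variances $(1+\theta)^{-1}$ and $(1-\theta)^{-1}$ in each pair. Their order is chosen uniformly and independently for each feature and pair. In an unpaired environment, the variance is 1.

Gaussian conditioning shows that the regression of $y$ on $x_{S_j}$ has noise variance $1/3$. Its squared coefficients are $2/(9(s-1))$ for $l<s$ and $2/9$ for $j$, and all are at least $\gamma_0^2$. The covariance of $x_{S_j}$ has spectrum in $[1/2,3/2]$. For every other feature, the left side of Equation (4) is at least $\theta^2/6\ge\Delta^2$. These are therefore instances of the original model with invariant set $S_j$.

Let $Q_0$ and $Q$ be the laws of one noise coordinate over one pair of environments, in the constant-variance and mixture cases respectively. By independence,

$$\mathrm{KL}(P_j\|P_s)=\lfloor m/2\rfloor\big[\mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_0\|Q)\big].$$

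Convexity bounds the bracket by $Cn\theta^2$. For a second bound, write

$$Z=\frac{dQ}{dQ_0}=(1-\theta^2)^{n/2}\cosh(\theta W/2),$$

where, under $Q_0$, $W$ is the difference of two independent $\chi^2_n$ variables. Put $b=-\frac n2\log(1-4\theta^2)=2n\theta^2+O(n\theta^4)$. Then

$$\mathrm{KL}(Q\|Q_0)\le\log\mathbb E_{Q_0}Z^2=n\log(1-\theta^2)+\log\frac{1+e^b}2\le-n\theta^2+\frac b2+\frac{b^2}8\le Cn^2\theta^4.$$

In the other direction, use $\log\cosh z\ge z^2/2-z^4/12$, together with $\mathbb EW^2=4n$ and $\mathbb EW^4\le Cn^2$. This gives

$$\mathrm{KL}(Q_0\|Q)\le-\frac n2\log(1-\theta^2)-\frac{n\theta^2}2+Cn^2\theta^4\le Cn^2\theta^4.$$

Equation (16) now forces both $mn\Delta^2\ge cL$ and $mn^2\Delta^4\ge cL$. Hence $N\ge c(L+\sqrt{mL})/\Delta^2$. Together with the coefficient term, this proves (b). □
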